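# Irreducibility of all higher Legendre transforms around non-Gaussian theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain Feynman rules for the Legendre transform of arbitrary order $r$, which fixes all moments up to degree $r$, expanded around a non-Gaussian theory. The theory has finitely many variables, finite moments and an invertible covariance. It may be correlated or discrete. For a polynomial interaction we prove that each order of perturbation theory is a finite sum over diagrams, with dressed cumulants, in which no $r$ legs separate two interaction vertices. The dressing consists of non-standard diagrams, whose integer coefficients we determine. For $r\ge2$ it is a power series that sums, by analytic continuation, to a rational function. For $r=1$ and $r=2$ we classify all surviving diagrams and give their coefficients as explicit products. Irreducibility also holds outside perturbation theory: if two systems of bounded variables are coupled bilinearly with strength $t$, bounded interactions of any size in the two systems contribute additively up to $O(t^{r+1})$. This exponent is optimal.

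## 1 Introduction

The state of a many-particle system is usually described by a few moments of its fields. The effective action turns these moments into variational parameters. Its first version fixes the mean, and higher Legendre transforms also fix correlations [1, 2]. Much of its usefulness comes from irreducibility: around a Gaussian theory, the first and second transforms contain only graphs that survive the cutting of one and two lines, respectively.

Many solvable theories are not Gaussian. Kühn and Helias [3] showed that the first transform around such a theory contains two classes of diagrams. The first class is irreducible in a generalized sense. The second consists of non-standard diagrams, which involve the inverse covariance and are generated by an iteration or from skeleton diagrams. They left open the classification of this class and the rules for the second transform, and did not treat higher ones.

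Parts of this problem have been solved. For independent sites with a pair interaction, Banerjee and Niedermaier [4] gave closed rules for the first transform, with articulation vertices weighted by sums over trees. Kühn and van Wijland [5] developed an expansion in weak correlations for the inverse problem. Kühn [6] fixed the single-site variances and showed that cactus diagrams cancel, without classifying the non-standard ones.

Higher transforms are delicate even around a Gaussian theory. Carrington and Guo [7] found that the fifth transform, written in proper vertices, contains five-particle reducible graphs. On the other hand, projecting out polynomials of low degree is known to make a correlation function irreducible in a given channel [8–10]. Such a projection describes the second order of the expansion studied here.

We show that the correction to the solvable theory is irreducible for every $r$, at every order and in all channels at once. The relevant cuts are those with interaction vertices on both sides. Our main result, Theorem 1, assumes a polynomial interaction and a solvable theory in finitely many variables with finite moments and invertible covariance. It contains the rules of [3] as the case $r=1$ and determines the coefficient of every non-standard diagram. Theorem 2 gives a counterpart for bounded variables that involves no expansion in the interaction.

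Sections 2.1 and 2.2 introduce the transforms and their diagrams. Section 2.3 solves the equation of state, and Section 2.4 proves the cancellation and states the rules. Section 2.5 evaluates them for $r=1,2$, and Section 2.6 works through an example. Section 2.7 treats interactions of finite strength and the Ising model. Three technical proofs are placed in the appendix.

## 2 Results

### 2.1 Definition of the higher effective actions

Let $x\in\mathbb R^N$ have the action $S_0+\epsilon V$. Fix $r\ge1$ and let $\mathcal P_r$ be the space of polynomials of degree at most $r$, constants included. Prescribed moments define a linear form $m$ on $\mathcal P_r$ with $m(1)=1$. The $r$-th Legendre transform is

$$\Gamma(m)=\sup_{j\in\mathcal P_r}\Big\{m(j)-\ln\int_x e^{S_0+\epsilon V+j}\Big\}.$$

Write $\Gamma=\Gamma_0+\Gamma_V$, where $\Gamma_0$ is the value at $\epsilon=0$. As in [3], we choose the source $j_0$ for which the solvable theory has the moments $m$. Let $\mu\propto e^{S_0+j_0}$ be the resulting probability measure and $\langle\cdot\rangle$ its expectation. With $f=j-j_0$,

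$$-\Gamma_V=\inf_{f\in\mathcal P_r}\big\{\ln\langle e^{\epsilon V+f}\rangle-\langle f\rangle\big\}=\inf_{f\in\mathcal P_r}\big\langle e^{\epsilon V+f}-1-f\big\rangle .\tag{1}$$

The second form reduces to the first on minimizing over the constant term of $f$. Its stationarity condition is the equation of state

$$\big\langle g\,(e^{\epsilon V+f}-1)\big\rangle=0\qquad\text{for all }g\in\mathcal P_r.\tag{2}$$

### 2.2 Perturbative problems and their diagrams

Until Section 2.7 we assume:

**(A)** $V$ is a polynomial, and $\mu$ has finite moments of all orders and an invertible covariance $C$.

We shift $x$ so that $\langle x\rangle=0$ and denote the cumulants of $\mu$ by $\kappa_n$. Let $\Pi_\mu$ be the orthogonal projection onto $\mathcal P_r$ in $L^2(\mu)$. For $f=\sum_{k\ge1}\epsilon^kf_k$, equation (2) reads

$$f_k=-\Pi_\mu R_k,\qquad R_k=[\epsilon^k]\exp\Big(\epsilon V+\sum_{l<k}\epsilon^lf_l\Big),\tag{3}$$

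where $[\epsilon^k]$ extracts a coefficient. This determines $f_k$ almost everywhere. Inserted into (1), it defines $\Gamma_V$ as a formal series in $\epsilon$.

A *diagram* $G$ is a connected multigraph, loops allowed, with two kinds of points:

- *vertices*, of which there is at least one; a vertex with $n$ legs carries $V^{(n)}(0)$;
- *nodes*; a node has $n\ge3$ legs and carries $\kappa_n$.

A line carries $C$ if both its ends lie on vertices, the identity if it joins a vertex to a node, and $C^{-1}$ if both ends lie on nodes. Lines of the last type are *inverse lines*, and they form the set $K(G)$. The diagram is *standard* if $K(G)=\emptyset$. Contracting all tensors gives $\operatorname{val}G$. Automorphisms act on points and legs, as usual for symmetry factors.

For a set $Y$ of points, let $\delta(Y)$ be the set of lines with exactly one end in $Y$. We call $\delta(Y)$ an *$r$-cut* if $|\delta(Y)|\le r$ and both $Y$ and its complement contain a vertex. Define

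$$c_r(G)=\sum_{\substack{B\subseteq K(G)\\ B\text{ meets every }r\text{-cut}}}(-1)^{|B|}.\tag{4}$$

Sums of this form are known in network reliability as signed dominations [11]. A standard diagram has $c_r=1$ if it has no $r$-cut, and $c_r=0$ otherwise.

A *cluster* is a connected component of the graph formed by the nodes and the inverse lines. Label the vertices and their legs. The *shape* of $G$ is the partition $\pi$ of these legs in which a block consists either of the two ends of a line $C$ or of all legs attached to one cluster. Thus a shape is an ordinary diagram in which each block stands for one cumulant. We call $\pi$ *$r$-irreducible* if, for every nonempty proper set $Y$ of vertices,

$$\sum_{b\in\pi}\min\big(|b\cap Y|,\,|b\setminus Y|\big)>r.\tag{5}$$

Here $b\cap Y$ denotes the legs of $b$ that belong to vertices in $Y$. The left side is the least number of legs one must detach to separate $Y$ from the other vertices. For $r=1$ this is the irreducibility of [3].

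### 2.3 Recursion for the sources

We first solve an auxiliary problem. Let $\gamma$ be the centered Gaussian measure with covariance $C$, and let $\Pi$ be the orthogonal projection onto $\mathcal P_r$ in $L^2(\gamma)$. Let $S$ and $V$ be formal power series in some parameters, with polynomial coefficients and no term of order zero. Here $\epsilon$ is absorbed into $V$. Define

$$\Phi=\big\langle e^S(e^{V+f}-1-f)\big\rangle_\gamma,\qquad \Pi\big[e^S(e^{V+f}-1)\big]=0.\tag{6}$$

The second equation determines the series $f$, with coefficients in $\mathcal P_r$ and no term of order zero, degree by degree. By (1) and (2), $\Phi/\langle e^S\rangle_\gamma$ equals $-\Gamma_V$ for the solvable theory $e^S\gamma$.

By polarization it suffices to find multilinear coefficients. Take a finite set $I$, a nonempty subset $T$, and homogeneous polynomials $P_i$ with labelled legs, and put

$$V=\sum_{i\in T}s_iP_i,\qquad S=\sum_{i\in I\setminus T}s_iP_i .$$

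Let $f_Y$ and $\Phi_Y$ be the coefficients of $\prod_{i\in Y}s_i$. If $Y\cap T=\emptyset$, both vanish. Otherwise (6) gives

$$f_Y=-\Pi\sum_{\{Y_1,\dots,Y_p\}}\ \prod_{a=1}^pf_{Y_a}\prod_{i\in Y\setminus\bigcup_aY_a}P_i,\tag{7}$$

where the sum runs over collections of $p\ge0$ disjoint, nonempty, proper subsets of $Y$.

Fix $w\in T$. Stationarity gives $\partial_{s_w}\Phi=\langle P_we^{S+V+f}\rangle_\gamma$. Hence

$$\Phi_I=\sum_{\{Y_1,\dots,Y_p\}}\Big\langle\prod_{a=1}^pf_{Y_a}\prod_{i\in I\setminus\bigcup_aY_a}P_i\Big\rangle_\gamma ,\tag{8}$$

where now the $Y_a$ are disjoint nonempty subsets of $I\setminus\{w\}$.

Equation (7) has the form of Bogoliubov's subtraction recursion, and we solve it in the manner of Zimmermann [12]. For a partial pairing $M$ of the legs in $Y$, let $P_{Y,M}$ be obtained from $\prod_{i\in Y}P_i$ by contracting the pairs with $C$ and Wick ordering the remaining fields. We use two standard facts [13, Ch. 3].

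- A product of Wick products is the sum, over all partial pairings between different factors, of the contracted and Wick ordered expressions. An ordinary monomial is a product of Wick factors of degree one.
- Wick products of different degrees are orthogonal, and those of degree at most $r$ span $\mathcal P_r$.

By the second fact, $\Pi$ keeps $P_{Y,M}$ if at most $r$ legs are unpaired and annihilates it otherwise.

A *forest* is a family of sets any two of which are nested or disjoint. Induction in (7) gives

$$f_Y=\sum_MP_{Y,M}\sum_{\mathcal F}(-1)^{|\mathcal F|}.$$

Here $\mathcal F$ runs over the forests with largest member $Y$ in which every member $Z$ meets $T$ and has at most $r$ legs not paired within $Z$. Indeed, the $Y_a$ are the maximal members of $\mathcal F\setminus\{Y\}$, and by the first fact each $M$ arises exactly once from its restrictions to the $Y_a$.

The expectation in (8) retains only complete pairings. Such a pairing is a graph on $I$, possibly disconnected. Call $Y\subset I$ *small* if $|\delta(Y)|\le r$ and both $Y$ and $I\setminus Y$ meet $T$. We have shown that

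$$\Phi_I=\sum_{M\text{ complete}}\chi_w(M)\operatorname{val}M,\qquad \chi_w(M)=\sum_{\substack{\mathcal F\text{ forest of small}\\ \text{sets avoiding }w}}(-1)^{|\mathcal F|}.\tag{9}$$

The empty forest is included.

### 2.4 Proof of irreducibility for every $r$

#### 2.4.1 Cancellation of reducible graphs

Small sets can overlap in many ways when $r$ is large. Nevertheless the sum $\chi_w$ always collapses. The proof combines the uncrossing of cuts at a minimal set, familiar from graph connectivity [14], with a discrete form of Hatcher's surgery argument [15].

**Lemma 1.** $\chi_w(M)=1$ if $M$ has no small set, and $\chi_w(M)=0$ otherwise.

*Proof.* The first statement is clear, so suppose that a small set exists.

The number $\chi_w$ does not depend on $w\in T$. To see this, regard a small set as a bipartition of $I$. Two sets avoiding $w$ are nested or disjoint exactly when some side of the first bipartition is disjoint from some side of the second. This condition does not involve $w$.

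Write $d(Y)=|\delta(Y)|$. Choose a small set $X$ that minimizes $|X\cap T|$ and, subject to this, minimizes $d(X)$. Take $w\in X\cap T$ and put $D=I\setminus X$. Then $D$ is small and avoids $w$.

We claim that $Y\cap D$ is small whenever $Y$ is small and avoids $w$. First, $Y\cap D$ meets $T$. Otherwise $Y\cap T\subseteq(X\cap T)\setminus\{w\}$, contrary to the choice of $X$. Second, $d(X\setminus Y)\ge d(X)$. Otherwise $X\setminus Y$, which contains $w$, would be a small set preferable to $X$. Counting line by line gives

$$d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y).$$

Therefore $d(Y\cap D)=d(Y\setminus X)\le d(Y)\le r$, which proves the claim.

Now let $\mathcal F$ be a forest in (9). Among the members of $\mathcal F\cup\{I\}$ not contained in $D$, let $Y$ be one of least cardinality, with ties broken by a fixed order. The set $Y\cap D$ is small and avoids $w$, also when $Y=I$.

Every $Z\in\mathcal F$ contains $Y$, is disjoint from $Y$, or is a proper subset of $Y$. In the last case $Z\subseteq D$ by the choice of $Y$. In all cases $Z$ and $Y\cap D$ are nested or disjoint. We may therefore add $Y\cap D$ to $\mathcal F$ if it is absent and remove it if it is present. This does not change $Y$, because $Y\cap D\subseteq D$. It is thus an involution that reverses the sign, and $\chi_w=0$. ∎

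In a graph with no small set, all vertices from $V$ lie in one component. The other components are arbitrary vacuum graphs of $S$ and sum to the factor $\langle e^S\rangle_\gamma$. This proves the following.

**Proposition 1.** $\Phi/\langle e^S\rangle_\gamma$ is the sum, with the usual symmetry factors, of the connected graphs with lines $C$ and vertices from $V$ and $S$ that contain a vertex from $V$ and in which no set of at most $r$ lines separates two vertices from $V$.

#### 2.4.2 Coefficients of the non-standard diagrams

We return to $\mu$ and replace $\kappa_n$ by $z^n\kappa_n$ for $n\ge3$. Put

$$U(x)=\sum_{n\ge3}\frac{z^n}{n!}\,\kappa_n[C^{-1}x,\dots,C^{-1}x].$$

For a polynomial $Q$ and a vector $h$ one has $\langle{:}Q{:}\,e^{h\cdot x}\rangle_\gamma=Q(Ch)\,e^{h\cdot Ch/2}$. Consequently the formal density ${:}e^U{:}$ relative to $\gamma$ is normalized and has the cumulants $0$, $C$ and $z^n\kappa_n$.

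Wick ordering is the operator $\exp(-\frac12\partial\cdot C\partial)$. By the linked cluster theorem, ${:}e^U{:}=e^S$, where $S$ is the sum of connected graphs with vertices from $U$, lines $-C$, and a factor $x$ on each unpaired leg.

Insert this $S$ into Proposition 1 and expand each of its vertices. The vertices from $U$ become nodes, and their factors $C^{-1}$ produce the three types of lines of Section 2.2. The result is a diagram $G$ together with the set $B\subseteq K(G)$ of those lines that were internal to vertices from $S$. It carries the sign $(-1)^{|B|}$.

With nodes and legs labelled, this correspondence is a bijection: the vertices from $S$ are recovered as the components of the graph formed by the nodes and $B$. The original graph is the contraction $G/B$. Its cuts are the cuts of $G$ that avoid $B$, so it is admitted by Proposition 1 exactly when $B$ meets every $r$-cut of $G$. Summing over $B$ yields

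$$-\Gamma_V(z)=\sum_Gc_r(G)\,\epsilon^{k(G)}z^{n(G)}\,\frac{\operatorname{val}G}{|\operatorname{Aut}G|}\tag{10}$$

as a formal series. Here $k(G)$ is the number of vertices and $n(G)$ the total number of legs of the nodes.

We collect the diagrams of one shape in

$$w_r(\pi;z)=\sum_{G\text{ of shape }\pi}c_r(G)\,z^{n(G)}\,\frac{\operatorname{val}G}{|\operatorname{Aut}_0G|},\tag{11}$$

where $\operatorname{Aut}_0G$ fixes the vertices and their legs.

Suppose that $Y$ violates (5). Add to $Y$ every cluster that has more than half of its attached legs in $Y$. In any diagram of shape $\pi$ this produces an $r$-cut without inverse lines. No set $B$ meets it, so

$$w_r(\pi;z)=0\quad\text{unless }\pi\text{ is }r\text{-irreducible}.\tag{12}$$

It remains to pass from the formal parameter $z$ to the actual theory at $z=1$. This is done in Sections 4.1 and 4.2.

#### 2.4.3 Summary of Feynman rules

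**Theorem 1.** *Assume (A) and let $r\ge1$. Each series (11) is the Taylor series of a rational function of $z$ without poles in $[0,1]$. Let $w_r(\pi)$ be its value at $z=1$. Then, as a formal series in $\epsilon$,*

$$-\Gamma_V=\sum_{k\ge1}\frac{\epsilon^k}{k!}\sum_{n_1,\dots,n_k}\frac1{n_1!\cdots n_k!}\sum_{\pi\ r\text{-irreducible}}w_r(\pi),\tag{13}$$

*where $\pi$ partitions the legs of $k$ vertices with $n_1,\dots,n_k$ legs. At each order in $\epsilon$ the sum is finite.*

The rules at order $k$ are therefore:

1. Draw the ordinary diagrams with $k$ vertices and keep the $r$-irreducible ones.
2. Replace their cumulants by clusters in all possible ways, and weight each resulting diagram by (4).
3. Sum these diagrams by continuation to $z=1$. Equation (16) gives the same number by a finite calculation.

If $\mu$ is Gaussian there are no nodes. The theorem then says that $-\Gamma_V$ is exactly the sum of the $(r+1)$-edge-connected graphs, for every $r$.

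No further cancellation between diagrams holds for all models. Take $C=1$, treat the entries of the tensors as independent variables, and let $N$ be at least the number of lines of $G$. Giving distinct indices to the lines produces a monomial of $\operatorname{val}G$ from which $G$ can be read off. The values of distinct diagrams are thus linearly independent for large $N$, and the coefficients in (10) are unique.

### 2.5 The first and second Legendre transform

We now evaluate (4). Only inclusion-minimal $r$-cuts matter in that sum. If an inverse line lies in none of them, adding it to or removing it from $B$ reverses the sign, and $c_r(G)=0$.

A *bridge* is a line whose removal disconnects $G$. Suppose that one side of a bridge has no vertex. That side contains an inverse line, because nodes have at least three legs. This line lies on no path between vertices, hence in no minimal $r$-cut. So

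$$c_r(G)\ne0\ \Longrightarrow\ \text{every bridge has vertices on both sides}.\tag{14}$$

**Corollary 1.** *$c_1(G)=(-1)^{|K(G)|}$ if the inverse lines of $G$ are exactly its bridges, and $c_1(G)=0$ otherwise. Only finitely many diagrams contribute at each order in $\epsilon$.*

*Proof.* Suppose that every bridge has vertices on both sides. Then the $1$-cuts are the bridges, and (4) runs over the sets $B\subseteq K(G)$ that contain all bridges. This gives the stated value.

Suppose instead that some bridge has a side without vertices. Then $c_1=0$ by (14). The inverse lines cannot all be bridges, since that side would be a finite tree with all degrees at least three and only one outgoing line. So the stated value is again correct.

Finally, the clusters of a contributing diagram are trees. One with $n$ attached legs has at most $n-2$ nodes. ∎

This completes the classification left open in [3] and corrects one statement made there, namely that reducible non-standard diagrams can survive. The fourth-order example given there has a line $C$ as a bridge, so its coefficient is zero. In the skeleton expansion of [3] it is cancelled by the next term of the Dyson series, in which the middle factor $\Gamma_0^{(2)}$ sits between two second cumulants.

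For $r=2$ we use the usual decomposition into series classes. Two lines that are not bridges belong to the same *ring* if they coincide or if removing both disconnects $G$. Removing a ring $R$ leaves $|R|$ components, joined cyclically by its lines. Let $a(R)\ge1$ be the number of these components that contain a vertex. They divide $R$ into $a(R)$ *arcs*.

**Corollary 2.** *$c_2(G)=0$ unless both of the following hold:*

1. *every bridge is an inverse line with vertices on both sides;*
2. *each ring either consists of inverse lines, or has one arc without inverse lines while all its other arcs consist of inverse lines.*

*If they hold, then*

$$c_2(G)=(-1)^{|K(G)|}\prod_{\text{rings }R\subseteq K(G)}\big(1-a(R)\big).$$

*Proof.* By (14) we may assume that all bridges have vertices on both sides. The minimal $2$-cuts are then the bridges and the pairs of lines on different arcs of one ring. So $B$ must contain all bridges and, in each ring, all arcs except at most one. The sum (4) factorizes over bridges and rings.

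A bridge contributes $-1$ if it is an inverse line and $0$ otherwise. For an arc $A$, put $p_A=(-1)^{|A|}$ if $A\subseteq K(G)$ and $p_A=0$ otherwise. Put $q_A=1$ if $A\cap K(G)=\emptyset$ and $q_A=0$ otherwise. The signed sum over proper subsets of $A$ that consist of inverse lines is $q_A-p_A$. The ring therefore contributes

$$\prod_Ap_A+\sum_A(q_A-p_A)\prod_{A'\ne A}p_{A'}=\big(1-a(R)\big)\prod_Ap_A+\sum_Aq_A\prod_{A'\ne A}p_{A'} .$$

This is the assertion. ∎

### 2.6 Illustrative example

Take $N=1$, $r=2$, $V=x^4/4!$ and a symmetric $\mu$ with $C=1$. At second order, write $(a,b)$ for a block with $a$ legs from the first vertex and $b$ from the second. Blocks of odd size give zero, and five types of irreducible shapes remain.

| Shape | Number | $w_2$ |
|---|---|---|
| $(1,1)^4$ | 24 | $1$ |
| $(2,2)(1,1)^2$ | 72 | $\kappa_4$ |
| $(2,2)^2$ | 18 | $\kappa_4^2$ |
| $(3,3)(1,1)$ | 16 | $\kappa_6-\kappa_4^2$ |
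| $(4,4)$ | 1 | $\kappa_8+32\kappa_4^2-(\kappa_6+8\kappa_4)^2/(2+\kappa_4)$ |

The shape $(3,1)(1,3)$ drops out because two legs separate its vertices.

In the last row the non-standard diagrams are chains with $n\ge0$ inner nodes $\kappa_4$. Each end is a node $\kappa_6$, or a node $\kappa_4$ bypassed by one leg. By Corollary 2 each link has coefficient $-1$, and the chains sum to

$$\sum_{n\ge0}\big(-\tfrac12\big)^{n+1}\kappa_4^n\,(\kappa_6+8\kappa_4)^2 .$$

The part $-32\kappa_4^2$ of the term $n=0$ belongs to other shapes and has been removed. The total of the table is

$$24+72\kappa_4+34\kappa_4^2+16\kappa_6+\kappa_8-\frac{(\kappa_6+8\kappa_4)^2}{2+\kappa_4}.$$

This equals $\langle(x^4-\Pi_\mu x^4)^2\rangle$, as (1) and (3) require.

For $x=\pm1$ we have $\kappa_4=-2$, $\kappa_6=16$ and $\kappa_8=-272$, so the denominator vanishes. With $z$ restored, the fraction is $128z^8(1-z^2)/(1+z^2)$, which is regular at $z=1$. The total is then zero, as it must be for a constant interaction.

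### 2.7 Interactions of finite strength and application to the Ising model

Consider first independent Ising spins with means $m_i$, the interaction $V=\frac12\sum_{i\ne j}J_{ij}x_ix_j$, and $r=1$. The first non-standard term appears at fourth order, in the shape made of two double bonds that share a site. Corollary 1 allows one way to split the central node. Its dressed value at site $j$ is

$$\kappa_4-\kappa_3^2/\kappa_2=-2(1-m_j^2)^2 .$$

The symmetry factor is $1/8$, so the contribution to $-\Gamma_V$ is

$$-\frac{\epsilon^4}{4}\sum_{i,j,k}J_{ij}^2J_{jk}^2(1-m_i^2)(1-m_j^2)^2(1-m_k^2),$$

in agreement with [3].

Irreducibility can also be tested without diagrams. Following Spencer [8], one weakens the coupling across a cut and measures the order of vanishing. Let $x=(u,v)$, let $\nu_1(du)$ and $\nu_2(dv)$ be compactly supported probability measures, let $J$ be a real matrix, and put

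$$\mu_t\propto e^{t\,u\cdot Jv}\,\nu_1\otimes\nu_2 .$$

For bounded measurable $V$, define $\Gamma_V$ by (1) with $\mu=\mu_t$ and $\epsilon=1$.

**Theorem 2.** *For every $r\ge1$ and all bounded measurable $V_1(u)$ and $V_2(v)$,*

$$\Delta:=\Gamma_{V_1+V_2}-\Gamma_{V_1}-\Gamma_{V_2}=O(t^{r+1})\qquad(t\to0).$$

*The implied constant may depend on all the data. For no $r$ can the exponent be increased in general.*

The proof is in Section 4.3. No smallness of $V_1$ or $V_2$ is required.

As an application, let $\mu$ be an Ising model at inverse temperature $\beta$ on a finite graph, with fixed single-site weights. Let $V_1$ and $V_2$ be arbitrary multi-spin interactions on two sets of sites at graph distance $D\ge1$. Then

$$\Delta=O\big(\beta^{(r+1)D}\big).$$

Indeed, $\Delta$ is analytic in the bond couplings, by the first step of Section 4.3. For $0\le d<D$, apply Theorem 2 to the sites within distance $d$ of the first set and to their complement. Every monomial in the Taylor series of $\Delta$ then has degree at least $r+1$ in the bonds crossing this cut. The $D$ cuts have no bond in common, which gives the claim.

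## 3 Discussion

Under assumption (A), fixing the moments up to degree $r$ removes every diagram in which $r$ legs separate two interaction vertices. The non-standard diagrams do not introduce reducible shapes. They only dress the cumulants of irreducible ones, with the coefficients (4).

This is consistent with the reducible graphs found in [7]. Those belong to the full functional written in proper vertices. Theorem 1 concerns the difference $\Gamma-\Gamma_0$, written in cumulants of the solvable theory, and only cuts between interaction vertices.

The results have the following limits. Theorem 1 makes no claim about convergence in $\epsilon$. For $r\ge2$ the series (11) need not converge at $z=1$, so its value must be obtained by continuation or from (16). For $r\ge3$ we have not reduced (4) to a product. Theorem 2 is not uniform in the size of the system. Finally, the proofs use all polynomials of degree at most $r$ as sources, so they do not cover partial transforms such as that of [6].

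## 4 Appendix

### 4.1 Continuation to the non-Gaussian theory

**Lemma 2.** *Assume (A). The coefficient of $\epsilon^k$ in (10) is the Taylor series of a rational function of $z$ without poles in $[0,1]$. Its value at $z=1$ is the coefficient of $\epsilon^k$ in $-\Gamma_V$ for $\mu$.*

*Proof.* Let $x\sim\mu$ and $\xi\sim\gamma$ be independent, and put $x_z=zx+\sqrt{1-z^2}\,\xi$ for $0\le z\le1$. Its cumulants are $0$, $C$ and $z^n\kappa_n$, so its moments are polynomials in $z$.

For $z<1$ the law of $x_z$ has a positive density, and the Gram matrix of $\mathcal P_r$ is invertible. By (3), each coefficient of $-\Gamma_V$ for this law is a rational function of $z$ without poles in $[0,1)$. Its Taylor series at $0$ is given by (10), because the formal solution of (6) is unique.

At $z=1$ the Gram matrix may be singular, so we must prove continuity there. In $L^2(\mu\otimes\gamma)$, let $\Pi_z$ be the orthogonal projection onto $F_z=\{g(x_z):g\in\mathcal P_r\}$. Take $h\in L^2(\mu)$ and write $\Pi_1h=g(x)$ with $g\in\mathcal P_r$.

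Conditional expectation given $x$ is a contraction that fixes $h$ and maps $F_z$ into $F_1$. Hence $\operatorname{dist}(h,F_z)\ge\operatorname{dist}(h,F_1)$. By Pythagoras' theorem,

$$\|\Pi_zh-g(x_z)\|^2\le\|h-g(x_z)\|^2-\|h-g(x)\|^2\longrightarrow0\qquad(z\to1).$$

Thus $\Pi_zh\to\Pi_1h$.

We show by induction that the solutions $f_k^z(x_z)$ of (3) converge to $f_k^1(x)$ in every $L^p$ with $p<\infty$. If this holds for smaller indices, then $R_k^z(x_z)\to R_k^1(x)$ in $L^2$. The limit depends on $x$ alone and the $\Pi_z$ are contractions, so $f_k^z(x_z)\to f_k^1(x)$ in $L^2$. All these functions lie in the finite-dimensional space of polynomials of degree at most $r$ in $(x,\xi)$, modulo null functions. On that space the $L^p$ norms are equivalent, which completes the induction.

The coefficients of (1) therefore converge as $z\to1$ to those for $\mu$. A rational function with a finite limit has no pole there. ∎

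### 4.2 Dressed weights and proof of Theorem 1

Fix $k$ vertices with labelled legs and a partition $\sigma$ of these legs. Take an independent copy $x^b$ of $x$ for each block $b\in\sigma$. The product measure again satisfies (A). Let $V_i^\sigma$ be the tensor $V^{(n_i)}(0)$ of the $i$-th vertex, with each leg contracted with the copy belonging to its block.

Let $\Omega(\sigma;z)$ be the coefficient of $s_1\cdots s_k$ in the series (10) for this product measure, with $\epsilon V$ replaced by $\sum_is_iV_i^\sigma$. By Lemma 2 and polarization, it is rational and has no poles in $[0,1]$.

In the product theory, $C$, $C^{-1}$ and all $\kappa_n$ are diagonal in the copy index. A diagram therefore vanishes unless its shape refines $\sigma$. If its shape does refine $\sigma$, the attached legs fix the copy index of each cluster, and the diagram has its original value. Writing $\le$ for refinement, we obtain

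$$\Omega(\sigma;z)=\sum_{\pi\le\sigma}w_r(\pi;z).\tag{15}$$

Möbius inversion on the partition lattice gives

$$w_r(\pi;z)=\sum_{\sigma\le\pi}\Omega(\sigma;z)\prod_{b\in\pi}(-1)^{l_b-1}(l_b-1)!\,,\tag{16}$$

where $l_b$ is the number of blocks of $\sigma$ inside $b$.

Hence $w_r(\pi;z)$ is rational and has no poles in $[0,1]$. At $z=1$, each term of (16) is computed by finitely many steps of (3).

Finally, take for $\sigma$ the partition with one block. Then (15) and Lemma 2 express each multilinear coefficient of $-\Gamma_V$ as $\sum_\pi w_r(\pi)$. Taylor expansion of $V$ supplies the factorials in (13), and (12) restricts the sum to $r$-irreducible shapes. Since $V$ is a polynomial, there are finitely many shapes at each order. This proves Theorem 1. ∎

### 4.3 Proof of Theorem 2

**Analyticity.** Put $\nu=\nu_1\otimes\nu_2$ and $\rho_t=d\mu_t/d\nu$. Let $F$ be $\mathcal P_r$ modulo $\nu$-null polynomials, and let $\Pi_\nu$ be the orthogonal projection onto $F$ in $L^2(\nu)$.

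For bounded $V$, the function $f\mapsto\langle e^{V+f}-1-f\rangle_t$ on $F$ is coercive and analytic, and its Hessian is positive definite. It has a unique minimizer. By the implicit function theorem, this minimizer depends analytically on $t$, and likewise on any finite set of couplings.

Let $f^1$ and $f^2$ be the minimizers for $V_1$ and $V_2$, and put

$$\phi=e^{V_1+f^1}-1,\qquad\psi=e^{V_2+f^2}-1 .$$

Equation (2) says that $\Pi_\nu(\rho_t\phi)=\Pi_\nu(\rho_t\psi)=0$.

**Degrees.** Let $\mathcal A$ be the algebra of power series in $t$ whose $n$-th coefficient is a polynomial of degree at most $n$ in $v$, with bounded functions of $u$ as coefficients. Clearly $\rho_t\in\mathcal A$. We claim that $f^1=\sum_nt^nf^1_n$ also lies in $\mathcal A$.

Let $O_b$ be the orthogonal complement of $\mathcal P_{b-1}(v)$ in $\mathcal P_b(v)$ within $L^2(\nu_2)$. Then

$$F=\bigoplus_{b\le r}\mathcal P_{r-b}(u)\otimes O_b .$$

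The projection $\Pi_\nu$ maps $L^2(\nu_1)\otimes O_b$ into the $b$-th summand, and to zero if $b>r$.

At $t=0$, the minimizer for $\nu_1$ alone satisfies (2) for $\nu$. Hence $f_0^1$ depends only on $u$. At order $t^n$, equation (2) reads

$$\Pi_\nu\big[e^{V_1+f_0^1}f_n^1\big]=-\Pi_\nu h_n,$$

where $h_n$ has degree at most $n$ in $v$ by induction. The operator acting on $f_n^1$ is positive definite on $F$ and preserves each summand. So $f^1_n$ has degree at most $n$ in $v$, which proves the claim.

It follows that $\rho_t\phi=\sum_nt^n\phi_n$ lies in $\mathcal A$. Symmetrically, the coefficient of $t^l$ in $\psi$ has degree at most $l$ in $u$.

**Orthogonality.** Expand $\phi_n$ in orthonormal bases of the spaces $O_b$ with $b\le n$. Since $\phi_n\perp F$, each coefficient in this expansion is orthogonal to $\mathcal P_{r-n}(u)$. Thus $\phi_n$ is orthogonal to every bounded function that is a polynomial of degree at most $r-n$ in $u$, whatever its dependence on $v$.

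Let $g$ be a monomial of degree $p$ in $u$ and $q$ in $v$. The coefficient of $t^l$ in $g\psi$ has degree at most $l+p$ in $u$. It is therefore orthogonal to $\phi_n$ whenever $n+l+p\le r$. Exchanging the two systems gives the same statement with $q$ in place of $p$. Hence

$$\langle g\,\phi\psi\rangle_t=O\big(t^{\,r+1-\min(p,q)}\big)\qquad(p+q\le r).\tag{17}$$

**Comparison.** Let $E(f)=\langle e^{V_1+V_2+f}-1-f\rangle_t$ and $f^*=f^1+f^2$. Since $e^{V_1+V_2+f^*}=(1+\phi)(1+\psi)$,

$$E(f^*)=-\Gamma_{V_1}-\Gamma_{V_2}+\langle\phi\psi\rangle_t .$$

The derivative of $E$ at $f^*$ in the direction $g\in F$ is

$$\langle g(\phi+\psi+\phi\psi)\rangle_t=\langle g\,\phi\psi\rangle_t .$$

By (17), this is $O(t^{r+1-\lfloor r/2\rfloor})$.

Both $f^*$ and the minimizer of $E$ stay bounded as $t\to0$. On bounded subsets of $F$, the Hessian of $E$ is uniformly positive for small $t$. Thus $E(f^*)-\min E$ is at most a constant times the squared gradient, which is $O(t^{r+2})$. Using (17) with $g=1$, we conclude that

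$$-\Delta=\langle\phi\psi\rangle_t+O(t^{r+2})=O(t^{r+1}).$$

**Optimality.** Let $\nu_1$ and $\nu_2$ be uniform on $\{\pm1\}^{r+1}$, let $J$ be the identity, and take

$$V_1=\epsilon\prod_iu_i,\qquad V_2=\epsilon\prod_iv_i .$$

Any monomial of degree at most $r$ omits some pair $(u_i,v_i)$. Flipping both spins of this pair preserves $\mu_t$ and the monomial, and changes the signs of $V_1$ and $V_2$. So both interactions are orthogonal to $\mathcal P_r$, and (3) gives

$$-\Delta=\langle V_1V_2\rangle_t+O(\epsilon^3)=\epsilon^2\tanh^{r+1}t+O(\epsilon^3).$$

Since $\Delta$ is jointly analytic in $\epsilon$ and $t$, its coefficient of $t^{r+1}$ is nonzero for small $\epsilon\ne0$. ∎
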